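# Robust Geometric Programming over polyhedra is equally hard in both forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A geometric program can be written in posynomial form or in convex form. Chassein and Goerigk proved that robust geometric programming is co-NP hard in posynomial form. They set the convex form aside, because the change of form makes rational data irrational. We ask whether the form matters. For exact reformulations it does. Even with additional variables, the epigraph of a posynomial with rational data has a convex form with rational data if and only if the coefficients at the vertices of its Newton polytope are at least one. The equation $x=2$ has no such form. For complexity, the form does not matter. With rational data and polyhedral uncertainty, the exact decision problems of the two forms are polynomial-time equivalent. They belong to co-NP if and only if geometric programming without uncertainty does.

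**Keywords** Robust optimization; Geometric Programming; Complexity; Extended formulations

## 1 Introduction

A geometric program is usually modeled with posynomials and solved in convex form, after taking logarithms. Over the real numbers, the two forms are the same problem. An algorithm, however, reads rational numbers, and a coefficient $1/2$ in one form becomes the number $-\log 2$ in the other.

Robust geometric programs were introduced in convex form by Hsiung, Kim, and Boyd [10], who gave a tractable approximation. Further approximations are due to Saab, Burnell, and Hoburg [12]. Chassein and Goerigk [6] showed that the problem is co-NP hard for polyhedral uncertainty. They work in posynomial form and remark that an exact description in convex form with bounded input size is impossible in general.

Their remark concerns the substitution $y=\log x$. It leaves open whether another reformulation works, and whether one form is computationally harder than the other. Rounding the logarithms does not settle this. The system $x^{-1}+x^{-1}+x^{-2^N}\le 1$, $x\le 2$ has size $O(N)$ and is infeasible, but it becomes feasible if the bound $2$ is raised by $2^{1-2^N}$.

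In this note we answer both questions. Theorem 4.3 determines which posynomials have an exact convex form with rational data, allowing additional variables. For example, $x\ge 3/2$ has one and $x\le 2$ has none. Theorem 5.1 shows that, despite this obstruction, the two decision problems reduce to each other in polynomial time for polyhedral uncertainty. We are not aware of an earlier comparison of the two encodings, even without uncertainty.

Several tools come from earlier work. The fast computation of $\pi$ and of logarithms by the arithmetic-geometric mean is due to Brent [4] and Salamin [13]. For its role in conic approximation, see [8]. Allender et al. [1] remove constants from real-number computations by approximating them with small circuits. Their method does not preserve convexity. Storing a number as a pair of monotonically computed quantities goes back to Etessami and Yannakakis [7] and Tarasov and Vyalyi [15], and coefficients of high powers of polynomials were studied by Handelman [9]. Our main new tool is Lemma 3.2, which expresses the output of a circuit by a geometric program whose coefficients are all equal to one.

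## 2 Robust Geometric Programming

Throughout, $\mathcal U=\{u\in\mathbb R^L \mid Du\le d\}$ is a nonempty rational polyhedron. The exponent vectors $a_{ik}(u)$ are affine in $u$ with rational data, all numbers are given in binary, and $\log$ is the natural logarithm. The objective bound and the equality constraints of [6] can be written as inequalities with one term. It therefore suffices to consider feasibility.

**Definition 2.1.** (*Dec-RGP-con*) Given affine functions $b_{ik}(u)$ with rational data. Is there a $y\in\mathbb R^n$ with
$$\sup_{u\in\mathcal U}\ \log\sum_{k}\exp\big(a_{ik}(u)^Ty+b_{ik}(u)\big)\le 0,\qquad i=1,\dots,m\,?$$

**Definition 2.2.** (*Dec-RGP-pos*) Given $c_{ik}(u)=c_{ik0}\prod_{j=1}^L c_{ikj}^{u_j}$ with positive rationals $c_{ikj}$. Is there an $x\in\mathbb R^n_{>0}$ with
$$\sup_{u\in\mathcal U}\ \sum_k c_{ik}(u)\,x^{a_{ik}(u)}\le 1,\qquad i=1,\dots,m\,?$$

The problems without uncertainty are called (*Dec-GP-con*) and (*Dec-GP-pos*). We always identify $x_l$ with $e^{y_l}$.

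A *unit program* is a system as in Definition 2.2 whose coefficients are all $1$. Terms may be repeated. A unit program has rational data in both forms. If $\Pi$ is a unit program in the variables $x_0,\dots,x_n$, we put
$$B(\Pi)=\{\beta>1\mid \Pi \text{ has a solution with } x_0=\beta\}.$$

**Lemma 2.3.** *From an instance of (Dec-RGP-con) one can construct in polynomial time a unit program with the same set $\mathcal U$, whose solutions with $x_0=e$ project onto the solutions of the instance. The same holds for (Dec-RGP-pos) with $x_0=2$.*

*Proof.* In the first case, replace $e^{b_{ik}(u)}$ by $x_0^{b_{ik}(u)}$. In the second case, let $[g]$ denote the binary expansion of a positive integer $g$, with every $2^j$ replaced by $x_0^j$. For each numerator or denominator $g$ of a number $c_{ikj}$, choose $l$ minimal with $2^l>g$. Add a variable $z_g$ and the constraints
$$[g]/z_g\le 1,\qquad (z_g+[2^l-g])/x_0^l\le 1.$$
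For $x_0=2$ they say $z_g=g$. Now replace $g$ by $z_g$ in all coefficients. □

Let $x^\theta$ denote the componentwise power. If $F$ is a sum of at most $T$ monomials with coefficient $1$ and $\theta\ge1$, then the standard inequalities between norms give
$$F(x^\theta)\le F(x)^\theta,\qquad F(x^{1/\theta})\le T^{1-1/\theta}F(x)^{1/\theta}.\tag{1}$$
Hence, if $x$ solves a unit program, so does $x^\theta$. In particular, $B(\Pi)$ is empty or a half-line. In the latter case we denote its left endpoint by $\tau(\Pi)$.

Write $\mathcal U=\operatorname{conv}V+\operatorname{cone}W$, where $V$ and $W$ are finite sets of rational vectors, each of polynomial size [14, Theorem 10.2]. A unit program is equivalent to its *scenario constraints*
$$\sum_k x^{a_{ik}(\bar u)}\le 1\quad(\bar u\in V),\qquad x^{a_{ik}(\omega)-a_{ik}(0)}\le 1\quad(\omega\in W).$$
Indeed, if a constraint of the second kind fails, then one term is unbounded on $\mathcal U$. Otherwise no term grows along $\operatorname{cone}W$, and the sum is convex in $u$. It follows that solution sets of unit programs are semialgebraic over $\mathbb Q$. Each scenario constraint is convex in $y$.

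**Lemma 2.4.** *There is a polynomial $p$ such that the following holds for every unit program $\Pi$ of size $\sigma$, with $R=2^{p(\sigma)}$ and $\delta=2^{-R}$.*

*(a) If $B(\Pi)\ne\emptyset$, then $|\tau(\Pi)-e|>\delta$, and either $\tau(\Pi)=2$ or $|\tau(\Pi)-2|>\delta$.*

*(b) If $2\in B(\Pi)$, then $\Pi$ has a solution with $x_0=2$ and $2^{-R}\le x_l\le 2^R$ for all $l$.*

*Proof.* We use two published facts.

- Let $X\subset\mathbb R$ be defined by an existential formula with $N$ quantified variables, whose integer polynomials have degree at most $\Delta\ge2$ and $t$-bit coefficients. Then each boundary point of $X$ is a root of a nonzero integer polynomial of degree $\Delta^{O(N)}$ with coefficients of $t\Delta^{O(N)}$ bits. This follows from quantifier elimination [2, Theorem 14.16].
- Let $\xi$ be a real algebraic number of degree $\Delta$. Suppose the absolute values of the coefficients of its minimal polynomial sum to at most $\Lambda$, where $\Lambda\ge3$. Then $|e-\xi|\ge\exp(-76000\,\Delta^2(\log\Lambda+\Delta))$ [11, Theorem 4].

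Call a number *tame* if it is a root of a nonzero integer polynomial whose degree and bit size are at most $2^{\mathrm{poly}(\sigma)}$. Its minimal polynomial then satisfies bounds of the same type, by Mignotte's bound on factors. By Cauchy's root bound and the second fact, we can choose $p$ such that a tame number is smaller than $2^R$, is more than $\delta$ away from $e$, and is either equal to $2$ or more than $\delta$ away from $2$.

Let $I$ be a set of at most $n+2$ scenario constraints. Their exponents have a common denominator $q\le2^{\mathrm{poly}(\sigma)}$. After substituting $x_l=\xi_l^q$ and clearing denominators, they become polynomial inequalities of degree $2^{\mathrm{poly}(\sigma)}$ with small integer coefficients.

(a) By the first fact, the infimum $\tau_I$ of all $x_0>1$ allowed by $I$ is tame. Clearly $\tau_I\le\tau(\Pi)$. Suppose that $\max_I\tau_I<r<\tau(\Pi)$. Intersect each scenario constraint with $\{1<x_0\le r\}$. This gives finitely many convex sets in the $y$-space $\mathbb R^{n+1}$, and any $n+2$ of them meet. By Helly's theorem they all meet, which contradicts $r<\tau(\Pi)$. Hence $\tau(\Pi)$ equals some $\tau_I$ and is tame.

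(b) For each $I$, consider the numbers $r\ge1$ such that $I$ has a solution with $x_0=2$ and $1/r\le x_l\le r$ for all $l$. Their infimum is tame, so $r=2^R$ is one of them. Helly's theorem, applied inside this box, gives the claim. □

## 3 Constants without Coefficients

**Definition 3.1.** A *circuit* is a sequence $v_1,\dots,v_S$. Each $v_i$ is either a rational input, or one of $v_j+v_k$, $v_j-v_k$, $v_jv_k$ with $j,k<i$. Its output is $v_S$. It is *bounded by* the integer $H$ if $|v_i|\le H$ for all $i$.

**Lemma 3.2.** *Given $H$ in binary and a circuit bounded by $H$ with output $v\ge2$, one can construct in polynomial time a unit program $\Gamma(v)$ without uncertainty, in variables $s$, $z$ and further ones, such that:*

*(a) for every $z\ge v$ there is a solution with $s=2$;*

*(b) every solution satisfies $s=2^\theta$ with $\theta\ge1$, and $\log z\ge\log v+(\theta-1)/2$.*

*In particular, the possible values of $z$ are exactly those with $z\ge v$.*

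*Proof.* We first construct a posynomial program for $z\ge v$ that is insensitive to violations of its constraints. We then remove its coefficients.

*Step 1: residuals.* Let $\Lambda$ be the least power of two with $\Lambda\ge2H+5$, and put $w_i=2^{-S-1}\Lambda^{i-S}$ for $i=0,\dots,S$. We run the circuit with rounding. If $v_i$ is an input, let $r_i$ be $v_i$ rounded down to a multiple of $w_0$. If $v_i=v_j\circ v_k$, let $r_i$ be $r_j\circ r_k$ rounded in the same way, and put
$$\varphi_i(a,b)=\frac{(r_j+w_ja)\circ(r_k+w_kb)-r_i}{w_i}.$$
Define $\rho_i=(v_i-r_i)/w_i$. In the second case we have $\rho_i=\varphi_i(\rho_j,\rho_k)$.

We claim that $|\rho_i|<1$, and hence $|r_i|\le H+1$. This is clear for inputs. For the other gates, $w_0,w_j,w_k\le w_i/\Lambda\le1$. By induction we get, for $|a|,|b|\le1$,
$$|\varphi_i(a,b)|\le\frac{1+2(H+1)+1}{\Lambda}<1.$$
This proves the claim. It also shows that the $r_i$ have polynomial size.

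*Step 2: a stable program.* Put $p_i^\pm=(1\pm\rho_i)/2\in(0,1)$. As $\varphi_i$ is affine in each argument,
$$p_i^\pm=\sum_{a,b\in\{-1,1\}}\frac{1\pm\varphi_i(a,b)}2\;p_j^{\operatorname{sgn}a}\,p_k^{\operatorname{sgn}b}.$$
Introduce variables $P_i^\pm$ and $z$. For every gate that is not an input, impose
$$\frac1{P_i^\pm}\sum_{a,b\in\{-1,1\}}\frac{1\pm\varphi_i(a,b)}2\;P_j^{\operatorname{sgn}a}P_k^{\operatorname{sgn}b}\le1.\tag{2}$$
For an input, write $p_i^\pm=g/h$ with positive integers, choose $l$ with $h<2^l\le2h$, and impose
$$\frac{g\,2^{-l}}{P_i^\pm}+(1-h\,2^{-l})\le1.\tag{3}$$
Finally, let $A=r_S-w_S$ and $C=2w_Sp_S^+$. Then $A+C=v$ and $C/v\le2^{-S-1}$, so $A>0$. Impose
$$\frac{A+2w_SP_S^+}{z}\le1.\tag{4}$$
Each constraint has at most four terms. For some polynomially bounded $\ell$, all coefficients are positive multiples of $2^{-\ell}$ and at most $2^\ell$. The choice $P=p$ is a solution for every $z\ge v$.

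Now suppose only that all left-hand sides are at most $e^\eta$, where $\eta\ge0$. From (3) we get
$$g/P_i^\pm\le h+2^l(e^\eta-1)\le h(2e^\eta-1)\le he^{2\eta}.$$
Induction over (2) then gives $P_i^\pm\ge p_i^\pm\exp(-(2^{i+1}-1)\eta)$. By (4) and the weighted inequality of arithmetic and geometric means,
$$ze^\eta\ge A+Ce^{-2^{S+1}\eta}\ge v\exp\big(-2^{S+1}\eta\,C/v\big)\ge ve^{-\eta}.$$
Hence
$$\log z\ge\log v-2\eta.\tag{5}$$

*Step 3: removing the coefficients.* For each left-hand side $f$ in (2)–(4), expand the power $f^\nu$ into at most $(\nu+1)^3$ terms. Each coefficient is a multiple of $2^{-\nu\ell}$ and at most $2^{\nu(\ell+2)}$. It is therefore a sum of at most $2\nu(\ell+1)$ numbers $2^j$ with $j\in\mathbb Z$. Replace every such $2^j$ by $s^j$. The result $F$ is a sum of at most
$$T=2\nu(\nu+1)^3(\ell+1)$$
monomials with coefficient $1$, and $F=f^\nu$ for $s=2$. We take the least $\nu$ with $\nu\ge9\log_2T$. It is of order $\log\ell$ and satisfies $(\log T)/\nu\le1/12$.

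Let $\Gamma(v)$ consist of all constraints $F\le1$, together with $s^{-1}+s^{-1}\le1$. Then (a) holds.

For (b), take any solution and write $s=2^\theta$, so that $\theta\ge1$. Raise all variables to the power $1/\theta$. At the new point we have $s=2$, so (1) gives $f^\nu\le T^{1-1/\theta}$ for every $f$. Thus (5) applies to the new point with $\eta=(1-1/\theta)/12$. Multiplying by $\theta$, we obtain
$$\log z\ge\log v+(\theta-1)\Big(\log v-\frac16\Big).$$
As $\log2-1/6>1/2$, this finishes the proof. □

To apply the lemma to $e$, we need a version of the algorithms of [4, 13] in which all intermediate values stay bounded.

**Lemma 3.3.** *In time polynomial in $N$, one can construct circuits bounded by $2^{O(N)}$ whose outputs are within $2^{-2^N}$ of $e$ and of $8/e$, respectively.*

*Proof.* We first allow additional gates $1/a$ and $\sqrt a$. Such a circuit is *$H$-regular*, for $H\ge2$, if it is bounded by $H$ and all arguments of the additional gates are at least $1/H$.

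These gates can be removed. For $a\in[1/(2H),2H]$, put $g_0=1/(2H)$ and $g_{j+1}=g_j(3-ag_j^2)/2$. The numbers $h_j=g_j\sqrt a$ increase and stay in $(0,1]$. They satisfy $h_{j+1}\ge\frac{11}8h_j$ while $h_j\le\frac12$, and always $1-h_{j+1}\le\frac32(1-h_j)^2$. After $O(N'+\log H)$ steps, $ag_j$ and $g_j^2$ are thus within $2^{-2^{N'}}$ of $\sqrt a$ and $1/a$. All intermediate values are $O(H)$.

Each gate of an $H$-regular circuit multiplies errors below $1/(2H)$ by at most $O(H^2)$. With $S$ gates, the choice $N'=N+O(\log(S\log H))$ therefore keeps the total error below $2^{-2^N-1}$. It remains to find $2^{O(N)}$-regular circuits of polynomial size with error at most $2^{-2^N-1}$.

For $a_0=1\ge b_0>0$, the sequences $a_{j+1}=(a_j+b_j)/2$ and $b_{j+1}=\sqrt{a_jb_j}$ enclose their common limit $M(b_0)$. The ratio $\kappa_j=a_j/b_j$ satisfies
$$\kappa_{j+1}\le\sqrt{\kappa_j},\qquad\kappa_{j+1}-1\le(\kappa_j-1)^2/8.\tag{6}$$
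We use two classical formulas, see [13] and [3, Theorem 7.2]:
$$\pi=\frac{4M(b_0)^2}{1-\sum_{j\ge1}2^{j+1}(a_j^2-b_j^2)}\quad\text{for }b_0=1/\sqrt2,$$
$$\Big|\frac\pi{2M(b_0)}-\log\frac4{b_0}\Big|\le4b_0^2\,(8+|\log b_0|)\quad\text{for }0<b_0\le1.$$
Let $Q\ge3$. By (6), the first formula gives $\pi$ within $2^{-2^Q}$, using a $2^{O(Q)}$-regular circuit with $O(Q)$ gates.

For $x\in[5/2,3]$, take $b_0=4x^{-2^Q}$. By the second formula, $2^{-Q}\pi/(2M(b_0))$ is within $2^{-2^Q}$ of $\log x$. To keep the circuit regular, we compute $b_j$ for $j\le Q$ as
$$b_j=\beta_j\,x^{-2^{Q-j}},\qquad\beta_0=4,\qquad\beta_{j+1}=\sqrt{a_j\beta_j}.$$
The powers of $x$ are obtained by squaring $1/x$ repeatedly. By induction, $a_j\in[2^{-j},1]$ and $\beta_j\in[2^{-j},4]$. Hence $b_Q\ge2^{-Q-2}$, and from there on the ordinary iteration is $2^{O(Q)}$-regular. By (6), another $O(Q)$ steps give $\log x$ with error $O(2^{-2^Q})$.

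Finally, the function $\psi(x)=x/\log x$ satisfies $\psi(e)=e$, $\psi'(e)=0$, and $0<\psi''\le1$ on $[5/2,3]$. We iterate $\psi$ from $11/4$, using the approximate logarithm. The distances $d_j$ of the iterates from $e$ satisfy $d_{j+1}\le d_j^2/2+\varepsilon$ with $\varepsilon=O(2^{-2^Q})$. For large $Q$, induction gives $d_j\le\max\{8^{-2^j},2\varepsilon\}$, and the iterates stay in $[5/2,3]$. So $Q$ iterations with $Q=N+O(1)$ suffice. A final reciprocal and multiplication give $8/e$. □

## 4 Reformulation Result

**Definition 4.1.** A set $X\subset\mathbb R^n_{>0}$ has a *rational convex form* if it is the set of all $(e^{y_1},\dots,e^{y_n})$, where $y$ ranges over the solutions of some instance of (*Dec-RGP-con*). The instance may have more than $n$ variables.

**Lemma 4.2.** *If $X$ is semialgebraic over $\mathbb Q$ and has a rational convex form, then $x^\theta\in X$ for all $x\in X$ and $\theta\ge1$.*

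*Proof.* Take the unit program of Lemma 2.3, and let $X(\beta)$ be the projection of its solutions with $x_0=\beta$. Then $X=X(e)$. By the Tarski–Seidenberg theorem, the set $\{\beta\mid X(\beta)=X\}$ is semialgebraic over $\mathbb Q$. Its boundary points are algebraic, so it contains a neighborhood of $e$. For $\theta\ge1$ close to $1$ and $x\in X$, inequality (1) now gives $x^\theta\in X(e^\theta)=X$. Repeating this step covers all $\theta\ge1$. □

In particular, neither $x\le2$ nor the equation $x=2$ used in [6] has a rational convex form. In the other direction, $x=e$ is not semialgebraic over $\mathbb Q$, so it has no posynomial form with rational data.

**Theorem 4.3.**

*(a) If all coefficients of an instance of (Dec-RGP-pos) are certain and at least $1$, then its solution set has a rational convex form. This form can be computed in polynomial time.*

*(b) Let $f(x)=\sum_{k=1}^Kc_kx^{a_k}$ have positive rational coefficients and distinct rational exponent vectors. The set $\{(x,t)\mid f(x)\le t\}$ has a rational convex form if and only if $c_k\ge1$ for every vertex $a_k$ of $\operatorname{conv}\{a_1,\dots,a_K\}$.*

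*Proof.* (a) For a coefficient $c>1$, let $N=\lceil1/(c-1)\rceil$. Then $2\le c^N\le3c$, and binary powering gives a circuit for $c^N$ of polynomial size that is bounded by $\lceil3c\rceil$. Add $\Gamma(c^N)$ with new variables, and replace $c$ by $z^{1/N}$. This monomial can take exactly the values that are at least $c$. Since the constraints are monotone in their coefficients, the projection onto the original variables is unchanged. Doing this for all coefficients yields a unit program.

(b) We begin with necessity. By Lemma 4.2, $f(x^2)\le f(x)^2$ for all $x$. For a vertex $a_k$, choose $y$ with $a_k^Ty>a_j^Ty$ for all $j\ne k$. Put $x=e^{\lambda y}$, divide by $x^{2a_k}$, and let $\lambda\to\infty$. We get $c_k\le c_k^2$, that is, $c_k\ge1$.

For sufficiency, we show that all coefficients of $f^\nu$ are at least $1$ for large $\nu$. Part (a) then applies to $f^\nu t^{-\nu}\le1$.

Every $a_k$ is a rational convex combination of vertices. Hence there is an integer $q\ge1$ such that each $qa_k$ is a sum of $q$ vertices, with repetitions. Consider an exponent vector $\sum_kn_ka_k$ of $f^\nu$, where $\sum_kn_k=\nu$. By exchanging terms, we may assume that $n_k<q$ whenever $a_k$ is not a vertex. The coefficient of this exponent vector is at least
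$$\frac{\nu!}{n_1!\cdots n_K!}\prod_kc_k^{n_k}.$$
If only vertices occur, this is at least $1$. Otherwise, for $\nu>Kq$, both a vertex and a non-vertex occur. The multinomial coefficient is then at least $\nu$, and the product is at least $\min\{1,c_1,\dots,c_K\}^{Kq}$. The latter bound does not depend on $\nu$, which proves the claim. □

Note that we do not claim a polynomial size bound in (b).

## 5 Complexity Result

**Theorem 5.1.** *(Dec-RGP-pos) and (Dec-RGP-con) are equivalent under polynomial-time many-one reductions. The reductions leave the polyhedron $\mathcal U$ unchanged. In particular, (Dec-GP-pos) and (Dec-GP-con) are equivalent.*

*Proof.* We first reduce the convex form to the posynomial form. By Lemma 2.3, we have to decide whether $e\in B(\Pi)$ for a unit program $\Pi$. Take $\delta$ from Lemma 2.4. By Lemma 3.3, we can construct in polynomial time a bounded circuit with output $v\ge2$ and $|8/v-e|\le\delta$.

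Add $\Gamma(v)$ to $\Pi$, with new variables, together with the constraints
$$\tfrac18\,x_0z\le1,\qquad2x_0^{-1}\le1.$$
This is an instance of (*Dec-RGP-pos*). By Lemma 3.2, the added constraints allow exactly the values $x_0\in[2,8/v]$. Since $B(\Pi)$ is empty or a half-line, we have a yes-instance if and only if $8/v\in B(\Pi)$. By Lemma 2.4(a), this is equivalent to $e\in B(\Pi)$.

For the converse, we have to decide whether $2\in B(\Pi)$. Take $R$ from Lemma 2.4, and obtain $\Pi'$ from $\Pi$ by adding
$$x_0^{-R}x_l\le1,\qquad x_0^{-R}x_l^{-1}\le1,\qquad l=1,\dots,n.$$
As $R$ is written in binary, $\Pi'$ has polynomial size. By Lemma 2.4(b), $2\in B(\Pi')$ if and only if $2\in B(\Pi)$.

The solutions of $\Pi'$ with $2\le x_0\le3$ form a compact set. Hence $\tau(\Pi')\le2$ implies $2\in B(\Pi')$. Let $\delta'$ be the number that Lemma 2.4 assigns to $\Pi'$. By part (a) of that lemma,
$$B(\Pi')\cap[2,2+\delta']\ne\emptyset\quad\Longrightarrow\quad2\in B(\Pi').\tag{7}$$

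Take the approximation of $e$ from Lemma 3.3 and subtract $2^{-2^N}$, which is computed by repeated squaring. For a polynomially bounded $N$, this gives a bounded circuit with output $v\in[e-\delta'/4,\,e]$. Add $\Gamma(v)$ to $\Pi'$, identifying $s$ with $x_0$ and keeping its other variables new. Finally, add the constraint
$$\log z-1\le0.$$
All other constraints have unit coefficients, so we obtain an instance of (*Dec-RGP-con*).

If $2\in B(\Pi')$, then Lemma 3.2(a) gives a solution with $x_0=2$ and $z=v$. Now assume that the new instance has a solution. By Lemma 3.2(b), $x_0=2^\theta$ with $\theta\ge1$ and
$$\frac{\theta-1}2\le1-\log v\le\frac{e-v}v\le\frac{\delta'}8.$$
Hence $2\le x_0\le2\cdot2^{\delta'/4}\le2+\delta'$, and (7) gives $2\in B(\Pi')$. This finishes the proof. □

It remains to ask whether the hardness result of [6] can be improved to completeness. Recall that PosSLP [1] asks whether a circuit with the single input $1$ has a positive output. It is not known to lie in NP.

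**Corollary 5.2.** *(Dec-RGP-con) is co-NP hard. If one of the four problems (Dec-RGP-pos), (Dec-RGP-con), (Dec-GP-pos), (Dec-GP-con) lies in co-NP, then all four do, and PosSLP lies in NP ∩ co-NP. Unconditionally, all four lie in PSPACE.*

*Proof.* The first statement follows from [6] and Theorem 5.1.

By Lemma 2.3 and Helly's theorem, an instance of (*Dec-RGP-pos*) is a no-instance if and only if at most $n+2$ scenario constraints of its unit program are already infeasible together with $x_0=2$. These constraints are described by points of $\mathcal U$ and recession directions of $\mathcal U$ of polynomial size, and they form an instance of (*Dec-GP-pos*). A co-NP certificate for that instance therefore yields one for the robust instance. Together with Theorem 5.1, this proves the equivalence.

Each such small system can be written as an existential sentence over the reals of polynomial size, by repeated squaring. We can enumerate all of them and decide each one in polynomial space [5].

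Finally, take an instance of PosSLP and subtract $1$ from its output. Represent each gate as a quotient $g/h$ with $|g|\le1$ and $0<h\le1$, using
$$\frac gh\pm\frac{g'}{h'}=\frac{(gh'\pm g'h)/2}{hh'/2},\qquad\frac gh\cdot\frac{g'}{h'}=\frac{gg'}{hh'}.$$
If $g$ is the last numerator, then $v=3-g\ge2$ is the output of a circuit bounded by $4$. The program $\Gamma(v)$ together with $z\le3$ is feasible if and only if $g\ge0$, that is, if and only if we started with a yes-instance. As PosSLP reduces to its own complement, the claim follows. □

For the posynomial form, PosSLP hardness is implicit in [7]. The co-NP hardness of the convex form could also be obtained by rounding the particular instances of [6], because they have a gap. Theorem 5.1 needs no gap. Our use of polyhedral uncertainty is essential in Lemmas 2.4 and 4.2, and we do not know whether the equivalence extends to ellipsoids.

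**Remark 5.3.** *Up to polynomial-time reductions, (Dec-RGP-pos) is the special case of (Dec-RGP-con) in which all numbers $b_{ik}$ are certain, one of them equals $-1$, and all others equal $0$.*
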